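\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\hW}{\widehat W}
\newcommand{\hT}{\widehat T}

\begin{document}
\title{Tight Bounds for Very Long Rectangular Matrix Multiplication
over Rings in the MPC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Very Long Matrix Multiplication in the MPC Model}
\institute{}
\maketitle

\begin{abstract}
Joshi, Deshmukh, Chhabra and Gupta multiply a $d\times n$ matrix by an
$n\times d$ matrix in $O(\sqrt d+\log_d n)$ MPC rounds, using $n$ processors
with $\Theta(d)$ memory each. We determine how far this bound can be improved
when the entries belong to a ring, each entry fits in a word, and $n$ is a
sufficiently large quasi-polynomial in $d$, or larger. With
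$n_0(d)=2^{72(\log d)^{3.6}}$, we show the following.
\begin{enumerate}
\item For $n\ge n_0(d)$, the product can be computed
  \begin{enumerate}
  \item with at most $64dn$ ring multiplications, and
  \item in $\log_d n+O(\log^{4.6}d)$ MPC rounds.
  \end{enumerate}
\item For $n\ge 2^{\log^6 d}$ and $d\to\infty$, the optimal number of rounds is
  $(1+o(1))\log_d n$. The lower bound allows randomization and arbitrary local
  computation. In this range the term $\sqrt d$ can therefore be removed, and
  the other term cannot be improved even by a constant factor.
\item In the low-bandwidth model, for $n\ge n_0(d)$ and rings of size
  $n^{\Theta(1)}$, the deterministic complexity lies between
  $\Omega(d+\log n)$ and $O(d\log^{4.6}d+\log n)$.
\end{enumerate}
\end{abstract}

\section{Introduction}

Let $A$ be a $d\times n$ matrix and $B$ an $n\times d$ matrix, where
$2\le d\le n$, and suppose that we want $C=A\times B$. Joshi et al.~\cite{JDCG}
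call this the $(d,n,d)$ case and solve it in $O(\sqrt d+\log_d n)$ rounds of the
Massively Parallel Computation (MPC) model. Their first term pays for forming
the $d^2n$ products $a_{ik}b_{kj}$, and their second term pays for adding the
partial results. An earlier arXiv version of their paper argues that both terms
are needed over semirings, where the algorithm has to form every product. We ask
how much of this cost remains when subtraction is available.

Fast algebraic algorithms are known to save communication in the congested
clique \cite{CKKLPS,LeGall}. For the $(d,n,d)$ case over fields, Gupta, Suomela
and Vahidi~\cite{GSV} obtain $O(d^{2-2/\omega+\varepsilon}+\log n)$ rounds in the
low-bandwidth model. This is $O(d^{10/9+\varepsilon}+\log n)$ with the bound
$\omega\le 9/4$~\cite{OAI}, and they single out the gaps for small $d$ as their
main open question. In the centralized setting, Lotti and Romani~\cite{LR} proved
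that $\omega(1,k,1)-(k+1)\to0$ as $k\to\infty$, and further bounds on rectangular
exponents have followed the new bound on $\omega$ (see \cite{Uzn}). Such results
fix $k=\log_d n$ and let $d$ grow. They leave an unquantified factor $d^{o(1)}$,
which is too coarse to compare with $\log_d n$. Lee~\cite{Lee} recently removed
all such factors for the other rectangular shape, showing that the $(n,d,n)$
product has rank $\Theta(n^2)$ over fields when $d=n^\alpha$ and $\alpha<0.172$.
We are not aware of an earlier bound of $O(dn)$ on the rank of the $(d,n,d)$
product for quasi-polynomial $n$.

\subsection{MPC Model}
We use the model of \cite{KSV} with the parameters of \cite{JDCG}. There are $n$
fully connected processors, each with $S=\Theta(d)$ words of memory, where the
hidden constant is sufficiently large. A word holds one matrix entry or
$O(\log n)$ bits. In a round, each processor computes locally and then sends and
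receives at most $S$ words. Every message takes at least one word. A randomized
algorithm must respect these limits on all inputs and for all outcomes of its
coins, and it must be correct with probability at least $2/3$ on every input.

\subsection{Setup}
The entries come from a ring with $1\ne0$, which need not be commutative. They
are spread evenly over the processors. The initial holder of each entry of $A$
and $B$, and the final holder of each entry of $C$, are fixed in advance.
Logarithms are to base $2$ unless a base is shown, and $[h]=\{1,\dots,h\}$. We put
\[
  n_0(d)=2^{72(\log d)^{3.6}},
\]
and note that $n_0(d)\ge d^{72}$.

\subsection{Our Results}

\paragraph{Number of products:}
For $n\ge n_0(d)$ we construct a bilinear algorithm that works over every ring.
It uses at most $64dn$ multiplications and $O(dn\log^{4.6}d)$ additions and
subtractions (Theorem~\ref{thm:rank}). The number of multiplications is optimal
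up to a constant factor, since the rank is at least $dn$. This construction is
the main contribution of the paper.

\paragraph{Number of rounds:}
The construction and a matching lower bound give the following.
\begin{enumerate}[(i)]
\item For $n\ge n_0(d)$, a deterministic algorithm needs only
  $\log_d n+O(\log^{4.6}d)$ rounds (Theorem~\ref{thm:upper}).
\item For all $n$, every algorithm needs $\log_{S+1}n-O(1)$ rounds
  (Theorem~\ref{thm:lower}).
\end{enumerate}
The two bounds agree up to a factor $1+o(1)$ when $n\ge2^{\log^6d}$ and
$d\to\infty$ (Theorem~\ref{thm:tight}). At $n=2^{\log^6 d}$, for example, the
bound of \cite{JDCG} is $O(\sqrt d)$ and the true complexity is
$\Theta(\log^5d)$. Their bound reaches $O(\log_d n)$ only when
$n\ge d^{\Omega(\sqrt d)}$.

\paragraph{Low-bandwidth model:}
For $n\ge n_0(d)$ and rings of size $n^{\Theta(1)}$, we determine the
deterministic complexity up to a factor $O(\log^{4.6}d)$
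(Theorem~\ref{thm:lowband}).

\paragraph{Limitations:}
We give no new algorithm for $n<n_0(d)$, which includes the range where $n$ is
polynomial in $d$. We also do not treat general semirings or the other cases
studied in \cite{JDCG}. Our constants are far too large for practical use, and we
have not optimized the exponents of $\log d$.

\subsection{High-level Idea of Our Technique}
Call the number of multiplications per entry of $A$ the \emph{overhead} of an
algorithm. Tensoring an algorithm with itself squares $d$, but it also squares
the overhead. We give a step that squares $d$ and keeps the overhead at $16$. Its
price is that the input size is raised to roughly the twelfth power. About
$\log\log d$ steps suffice, so the final length is quasi-polynomial in $d$.

The step has two known ingredients. The first is that the multiplications of a
bilinear algorithm can be made to compute a long inner product at the same time.
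This is due to Sch\"onhage~\cite{Sch} in a special case and to Coppersmith and
Winograd~\cite{CW} in general, who also applied it repeatedly; see Alman and
Li~\cite{AL} for a recent treatment. The second is to take a tensor power of such
an identity and keep only the strings of one type. This goes back to
\cite{Cop,LR} and is also used in \cite{AVW,Lee}.

We add two things. We choose the power and the type so that the overhead returns
to its starting value after each squaring. We also write the identity in an exact
form whose linear maps use only the previous maps and their transposes. These
maps then stay shallow, and their working space stays linear in the input, as the
MPC model requires. The lower bound uses the polynomial method of Roughgarden,
Vassilvitskii and Wang~\cite{RVW}, in a form that counts messages instead of bits.

\section{Rectangular Matrix Multiplication with Few Products}
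\label{sec:scheme}

This section is independent of the model of computation. We first fix some
notation, then describe the squaring step, and finally bound the cost of its
linear maps.

\subsection{Schemes and Layers}
Given integer matrices $U,V,W$ of matching sizes, define their \emph{tensor} by
\[
  T(o,a,b)=\sum_s W[o,s]\,U[s,a]\,V[s,b].
\]
Let $\circ$ denote the coordinatewise product. For vectors $x,y$ over any ring,
coordinate $o$ of $W(Ux\circ Vy)$ equals $\sum_{a,b}T(o,a,b)\,x_ay_b$.

\begin{definition}
Let $M=qm$ and $r=16M$. A \emph{$(q,m)$-scheme} consists of matrices
$U,V\in\Z^{r\times M}$ and $W\in\Z^{q^2\times r}$. The columns of $U$ and $V$ are
indexed by $[q]\times[m]$, the rows of $W$ are indexed by $[q]\times[q]$, and
\begin{equation}\label{eq:scheme}
 T\bigl((i,j),(i',\mu),(j',\nu)\bigr)=
 \begin{cases}1&\text{if } i=i',\ j=j' \text{ and }\mu=\nu,\\
 0&\text{otherwise.}\end{cases}
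\end{equation}
\end{definition}

A scheme thus computes all the sums $\sum_\mu x_{i\mu}y_{j\mu}$ with $r$
multiplications. In other words, it computes a $(q,m,q)$ product.

\begin{definition}
A \emph{layer} is a matrix with entries in $\{0,1,-1\}$ that has at most two
nonzero entries in every row and every column. A matrix has \emph{depth $D$ and
width $w$} if it is a product of at most $D$ layers, each with at most $w$ rows
and at most $w$ columns.
\end{definition}

For example, the map that adds $h\ge2$ numbers has depth $\lceil\log h\rceil$ and
width $h$.

\begin{lemma}\label{lem:layers}
Let $P$ have depth $D$ and width $w$, and let $P'$ have depth $D$ and width $w'$.
\begin{enumerate}[(i)]
\item $P^{\top}$ has depth $D$ and width $w$.
\item The block diagonal matrix $P\oplus P'$ has depth $D$ and width $w+w'$.
\item If $P$ has at most $\rho$ rows and at most $\rho$ columns, then
  $P^{\otimes L}$ has depth $LD$ and width $w\rho^{L-1}$.
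\end{enumerate}
\end{lemma}
\begin{proof}
Identity matrices are layers, and so are transposes and direct sums of layers.
This gives (i) and (ii). For (iii), let $P$ be of size $a\times b$. Then
$P^{\otimes L}$ is obtained by applying
$I_{a^{\ell-1}}\otimes P\otimes I_{b^{L-\ell}}$ for $\ell=1,\dots,L$ in turn. Up
to the order of its rows and columns, each of these matrices is a direct sum of
at most $\rho^{L-1}$ copies of $P$. \qed
\end{proof}

\paragraph{A starting scheme:}
For $q=2$ and $m=1$, form the four products $x_iy_j$ and pad with zeros up to
$r=32$. This is a $(2,1)$-scheme in which each of $U,V,W$ is a single layer.

\subsection{Squaring the Short Side}
Fix a $(q,m)$-scheme $(U,V,W)$ and put $\rho=r+2M=18M$. For $x,y\in\Z^M$ and
$\xi,\eta\in\Z^r$, define vectors in $\Z^\rho=\Z^r\oplus\Z^M\oplus\Z^M$ by
\begin{align*}
 \hU(x,\xi)&=\bigl(\xi+Ux,\ -V^{\top}(\xi+Ux),\ x\bigr),\\
 \hV(y,\eta)&=\bigl(\eta+Vy,\ y,\ -U^{\top}\eta\bigr).
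\end{align*}
Let $\hW$ send $(p,p',p'')\in\Z^\rho$ to $Wp$, followed by one extra coordinate.
This coordinate is named $*$ and holds the sum of all $\rho$ entries of
$(p,p',p'')$.

The columns of $\hU$ and $\hV$ are indexed by the disjoint union of
$[q]\times[m]$ and $[r]$. We call indices of the first kind \emph{matrix symbols}
and indices of the second kind \emph{scalar symbols}. Let $\hT$ be the tensor of
$(\hU,\hV,\hW)$.

\begin{lemma}\label{lem:extend}
The tensor $\hT$ has the following properties.
\begin{enumerate}[(i)]
\item $\hT(*,a,b)=1$ if $a$ and $b$ are the same scalar symbol, and
  $\hT(*,a,b)=0$ otherwise.
\item $\hT(o,a,b)=T(o,a,b)$ if $o\ne *$ and both $a$ and $b$ are matrix symbols.
\end{enumerate}
\end{lemma}
\begin{proof}
Coordinate $*$ of $\hW\bigl(\hU(x,\xi)\circ\hV(y,\eta)\bigr)$ is the inner product
of $\hU(x,\xi)$ and $\hV(y,\eta)$. It equals
\[
 (\xi+Ux)\cdot(\eta+Vy)-(\xi+Ux)\cdot Vy-Ux\cdot\eta=\xi\cdot\eta .
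\]
This proves (i). When $\xi=\eta=0$, the other coordinates are $W(Ux\circ Vy)$,
which proves (ii). \qed
\end{proof}

Informally, $2M$ additional multiplications give us an exact inner product of
length $r$. The original outputs are spoiled by terms that involve $\xi$ or
$\eta$. The next lemma chooses a part of a tensor power in which those terms
cannot occur.

\begin{lemma}\label{lem:square}
A $(q,m)$-scheme gives a $(q^2,m')$-scheme with $m'=66\,m^2r^{10}$. The new
scheme has $r'=\frac{66}{16}r^{12}$ multiplications.
\end{lemma}
\begin{proof}
Call a string of $12$ symbols \emph{admissible} if exactly two of them are matrix
symbols. Suppose that these are $(i_1,\mu_1)$ and $(i_2,\mu_2)$, in positions
$\ell_1<\ell_2$. The \emph{row} of the string is $(i_1,i_2)$. Its \emph{column}
consists of the remaining data, namely $\ell_1,\ell_2,\mu_1,\mu_2$ and the ten
scalar symbols. Since $\binom{12}2=66$, this identifies the admissible strings
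with $[q^2]\times[m']$.

Let $U'$ and $V'$ be the restrictions of $\hU^{\otimes12}$ and $\hV^{\otimes12}$
to the admissible strings. To define $W'$, fix $I=(i_1,i_2)$ and $J=(j_1,j_2)$.
For a pair of positions $E=\{\ell_1<\ell_2\}$, let $o^E$ be the string with
$(i_1,j_1)$ in position $\ell_1$, with $(i_2,j_2)$ in position $\ell_2$, and with
$*$ elsewhere. Row $(I,J)$ of $W'$ is the sum of the $66$ rows $o^E$ of
$\hW^{\otimes12}$. The tensor of $(U',V',W')$ is then
\[
 T'\bigl((I,J),a,b\bigr)=\sum_E\ \prod_{\ell=1}^{12}\hT(o^E_\ell,a_\ell,b_\ell).
\]

Consider the summand for one pair $E$. By Lemma~\ref{lem:extend}(i), it vanishes
unless $a$ and $b$ carry the same scalar symbol in each of the ten positions
outside $E$. Suppose that they do, so that those ten factors equal $1$. Both
strings are admissible, so both have their two matrix symbols in $E$.
Lemma~\ref{lem:extend}(ii) and \eqref{eq:scheme} now apply to the two remaining
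factors. Their product is $1$ if $a$ has row $I$, $b$ has row $J$, and $a$ and $b$
have the same column. Otherwise it is $0$. At most one $E$ contributes for a
given $a$, so $T'$ satisfies \eqref{eq:scheme}.

It remains to count the multiplications. The new input size is
\[
 M'=q^2m'=66\,M^2r^{10}=66\cdot16^{10}M^{12},
\]
and we have used $\rho^{12}=18^{12}M^{12}$ multiplications. Since
\[
 9^{12}=282\,429\,536\,481\ <\ 283\,467\,841\,536=66\cdot2^{32},
\]
we have $18^{12}<66\cdot16^{11}$, that is, $\rho^{12}<16M'$. We pad $U'$ and $V'$
with zero rows, and $W'$ with zero columns, up to
$r'=16M'=\frac{66}{16}r^{12}$. \qed
\end{proof}

\subsection{Bound for the Number of Layers}

\begin{lemma}\label{lem:family}
For every $t\ge0$ there is a $(q_t,m_t)$-scheme with $q_t=2^{2^t}$ whose number
of multiplications $r_t$ satisfies
\[
  q_t^2\le r_t\le 2^{6\cdot12^t-1}.
\]
Each of its three matrices has depth $D_t=9\cdot24^t-2$ and width $9r_t$.
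\end{lemma}
\begin{proof}
The starting scheme settles $t=0$. Assume the claim for $t$, drop the subscript,
and apply Lemma~\ref{lem:square}. Then $(q^2)^2\le r^2\le r'$ and
\[
 \log r'\le12\log r+3\le6\cdot12^{t+1}-1.
\]

We next bound the depth and width of $\hU$, $\hV$ and $\hW$. Write $g=\xi+Ux$ and
$h=\eta+Vy$. We evaluate $\hU$ and $\hV$ as follows:
\begin{align*}
(x,\xi)&\mapsto(x,x,\xi)\mapsto(x,Ux,\xi)\mapsto(x,g,g)\\
       &\mapsto(x,g,V^{\top}g)\mapsto(g,-V^{\top}g,x),\\[3pt]
(y,\eta)&\mapsto(y,y,\eta)\mapsto(y,Vy,\eta)\mapsto(y,h,\eta)\\
       &\mapsto(y,h,U^{\top}\eta)\mapsto(h,y,-U^{\top}\eta).
\end{align*}
In each chain, the first, third and fifth steps are single layers. The other two
steps apply one of $U,V,U^{\top},V^{\top}$ while carrying $M+r$ further
coordinates along. By Lemma~\ref{lem:layers}, both maps have depth $2D+3$ and
width $9r+M+r$.

To evaluate $\hW$, we copy $p$ in one layer and then apply $W$ and the summation
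side by side. Since $\lceil\log\rho\rceil\le6\cdot12^t\le D$, this gives depth
$D+1$ and width $9r+\rho$. All three widths are therefore at most
\[
  9r+\rho=162M=9\rho .
\]

Each of $\hU,\hV,\hW$ has at most $\rho$ rows and at most $\rho$ columns. For
$\hW$ this uses $q^2\le r$. By Lemma~\ref{lem:layers}(iii), their twelfth powers
have width $9\rho^{12}\le9r'$.

The matrices $U'$ and $V'$ need one further layer to place the input on the
admissible strings, and one to pad the output. Their depth is
\[
 12(2D+3)+2=9\cdot24^{t+1}-10\le D_{t+1}.
\]
The matrix $W'$ needs one layer to drop the padding, one to select the rows
$o^E$, and seven to add them in groups of $66$. Its depth is
$12(D+1)+9\le D_{t+1}$. None of these additional layers has more than $r'$ rows
or columns. \qed
\end{proof}

\paragraph{Final computation of the product:}
Let $n\ge n_0(d)$. Choose the least $t\ge0$ with $q_t\ge d$, and write $q,m,r,D$
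for the parameters of that scheme. Then $2^t\le2\log d$. Since $\log12<3.6$ and
$\log24<4.6$, we get
\[
  r\le 2^{6\cdot 12^t}\le n_0(d)\qquad\text{and}\qquad D=O(\log^{4.6}d).
\]

Put $f=\lfloor q/d\rfloor$ and $N=fm$. One use of the scheme handles a $(d,N,d)$
product in the following way. Cut the left factor into $f$ pieces of size
$d\times m$, stack them vertically, and add zero rows to obtain a $q\times m$
matrix $x$. Form $y$ from the transpose of the right factor in the same way. The
required product is the sum of the first $f$ diagonal $d\times d$ blocks of the
output.

Since $N\le r\le n$, the whole input splits into $b=\lceil n/N\rceil\le2n/N$ such
products, the last one padded with zeros. We have $q\le2df$, so
$r=16qm\le32dN$ and
\begin{equation}\label{eq:total}
  br\le64dn .
\end{equation}
Running the $b$ copies side by side takes at most $D$ layers for each of $U$, $V$
and $W$. Each of these layers has at most $9br\le576dn$ rows and columns.
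Afterwards, every entry of $C$ is a sum of $bf\le2n$ computed values. The total
number of these values is
\begin{equation}\label{eq:summands}
  d^2bf\le bq^2\le br\le64dn .
\end{equation}
We have proved the following.

\begin{theorem}\label{thm:rank}
Let $d\ge2$ and $n\ge n_0(d)$. Over every ring, a bilinear algorithm computes the
$(d,n,d)$ product with at most $64dn$ multiplications and $O(dn\log^{4.6}d)$
additions and subtractions.
\end{theorem}

\section{$(d,n,d)$ Matrix Multiplication in the MPC Model}

We first run the algorithm of Section~\ref{sec:scheme} on $n$ processors. We then
show that no algorithm can do noticeably better once $n\ge2^{\log^6d}$.

\subsection{$n$ Processors with $\Theta(d)$ Memory}
\label{subsec:upper}
Let $n\ge n_0(d)$. Every vector in the computation has at most $576dn$
coordinates. We always keep coordinate $s$ at processor $\lceil s/(576d)\rceil$.
In the first round, the entries of $A$ and $B$ are moved to their places in the
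two input vectors.

Applying a layer takes one round. Each old coordinate is sent to at most two
processors, and each new coordinate needs at most two old ones. Thus every
processor sends, receives and stores $O(d)$ words. We apply the layers of $U$ and
$V$ simultaneously. The two resulting vectors have the same layout, so their
coordinatewise product is computed locally. We then apply the layers of $W$. So
far we have used at most $2D+1$ rounds.

The communication pattern depends only on $n$ and $d$, and it needs no stored
tables. A processor finds the nonzero entries in a row or column of a layer by
unwinding the recursion of Lemma~\ref{lem:family}. This takes $O(1)$ words for
each of the $t\le1+\log\log d$ levels.

\paragraph{Adding the partial results:}
We use a summation tree, as in \cite[Lemma~1]{JDCG}. In each round, we divide the
remaining summands of each entry of $C$ into groups of size $d$, with at most one
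smaller group. By \eqref{eq:summands} there are at most $64n+d^2\le65n$ groups in
all. Each processor collects at most $65$ groups and adds up each of them. An
entry with $h$ summands is left with $\lceil h/d\rceil$, so
$\lceil\log_d(2n)\rceil$ rounds suffice. One more round delivers the entries of
$C$ to their holders. This gives the following theorem.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ and $n\ge n_0(d)$. Over every ring whose elements fit in a word, $n$
processors with $\Theta(d)$ memory each can compute the $(d,n,d)$ product
deterministically in $\log_d n+O(\log^{4.6}d)$ MPC rounds.
\end{theorem}

The same bound holds for Boolean matrices, by counting modulo $n+1$.

\subsection{Tight Bound for the Number of Rounds}
A processor may learn something from a message that does not arrive, so it is not
enough to count the inputs that reach it. We follow \cite{RVW} and bound a
polynomial degree. The \emph{history} of a processor consists of its initial data
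and all messages it has received, together with their senders and rounds.

\begin{lemma}\label{lem:degree}
Suppose that the input is determined by $x\in\{0,1\}^n$, and that the initial data
of each processor depends on at most $S_0$ bits of $x$. Suppose that a
deterministic algorithm never delivers more than $S$ messages to a processor in
one round. Then every real-valued function of a processor's history after $R$
rounds agrees with a polynomial in $x$ of degree at most $S_0(S+1)^R$.
\end{lemma}
\begin{proof}
The case $R=0$ is clear. Suppose that the degree is at most $\Delta$ before some
round, and fix a receiver. Describe a possible message $e$ by its sender, its
place among that sender's messages, and its content. Only finitely many $e$
occur. Let $z_e(x)\in\{0,1\}$ indicate that $e$ is sent to the receiver in this
round. This is a function of the sender's history, so it has degree at most
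$\Delta$.

A function of the new history has the form
\[
  \sum_H \mathbf 1[\text{the old history is }H]\cdot F_H(z),
\]
where each $F_H$ may be taken to be a multilinear polynomial. At most $S$ of the
$z_e$ are nonzero on any input, so we can delete all monomials of degree greater
than $S$ from $F_H$. The resulting degree in $x$ is at most $\Delta+S\Delta$. \qed
\end{proof}

We also need the following special case of a theorem of Paturi.

\begin{lemma}[\cite{Pat}]\label{lem:paturi}
There is an absolute constant $c>0$ with the following property. Let
$\phi:\{0,1\}^n\to\{0,1\}$ depend only on the number of ones, and let it take
different values at $\lfloor n/2\rfloor$ ones and at $\lfloor n/2\rfloor+1$ ones.
Then every real polynomial that is within $1/3$ of $\phi$ on $\{0,1\}^n$ has
degree at least $cn$.
\end{lemma}

Now take any $R$-round algorithm in which each processor starts with at most
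$S_0$ entries. Set $a_{1k}=x_k$ and $b_{k1}=1$ for all $k$, and set all other
entries to $0$. Then $c_{11}=(x_1+\dots+x_n)\cdot1$. Let $\phi(x)$ indicate that
this ring element equals $\lfloor n/2\rfloor\cdot1$. Since $1\ne0$, the function
$\phi$ satisfies the hypothesis of Lemma~\ref{lem:paturi}.

For each outcome of the coins, Lemma~\ref{lem:degree} applies to the indicator
that the holder of $c_{11}$ outputs $\lfloor n/2\rfloor\cdot1$. Averaging over the
coins does not increase the degree, and the average is within $1/3$ of $\phi$.
Hence
\begin{equation}\label{eq:lower}
  S_0(S+1)^R\ge cn .
\end{equation}
In the MPC model we may take $S_0=S$, which gives the lower bound.

\begin{theorem}\label{thm:lower}
Over every ring with $1\ne0$, every deterministic or randomized MPC algorithm for
the $(d,n,d)$ product with memory $S$ per processor needs at least
$\log_{S+1}n-O(1)$ rounds.
\end{theorem}

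Suppose finally that $d\ge64$ and $n\ge2^{\log^6d}$. Then
$(\log d)^{2.4}\ge6^{2.4}>72$, so $n\ge n_0(d)$. Moreover $\log_d n\ge\log^5d$, so
the additive term in Theorem~\ref{thm:upper} is an $O((\log d)^{-0.4})$ fraction
of $\log_d n$. For $S=\Theta(d)$, the bound of Theorem~\ref{thm:lower} is
$(1-O(1/\log d))\log_d n$. Together these prove the following.

\begin{theorem}\label{thm:tight}
Let $n\ge2^{\log^6d}$, and consider a ring with $1\ne0$ whose elements fit in a
word. With $n$ processors and $\Theta(d)$ memory each, both the deterministic and
the randomized round complexity of the $(d,n,d)$ product are $(1+o(1))\log_d n$ as
$d\to\infty$.
\end{theorem}

\section{$(d,n,d)$ Matrix Multiplication in the Low-Bandwidth Model}

In the model of \cite{GSV}, each of $n$ processors sends at most one and receives
at most one message of $O(\log n)$ bits per round. Local memory is unlimited and
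algorithms are deterministic. Each processor holds at most $\kappa d$ input
entries and at most $\kappa d$ output entries, where $\kappa$ is a constant, and
these assignments are public. We assume that the ring has $n^{\Theta(1)}$
elements and that $n\ge n_0(d)$.

\paragraph{Upper bound:}
Suppose that each processor sends and receives at most $h$ words according to a
public pattern. An edge colouring of the bipartite multigraph of senders and
receivers schedules this in $h$ rounds \cite[Lemma~5]{GSV}. We use this to
simulate the algorithm of Section~\ref{subsec:upper} up to and including its first
round of summation, at a cost of $O(d\log^{4.6}d)$ rounds. Each processor is then
left with at most $65$ summands. We finish with binary summation trees, keeping
the summands evenly spread, so that each of the $O(\log n)$ levels costs $O(1)$
rounds. Delivering the output takes $O(d)$ more rounds.

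\paragraph{Lower bound:}
Inequality \eqref{eq:lower} with $S_0=\kappa d$ and $S=1$ gives
$R=\Omega(\log n)$, because $n\ge d^{72}$. It remains to show that $R=\Omega(d)$,
and for this we may assume that $d$ is large.

At most $d^2$ processors hold an output. Together they hold at most
$\kappa d^3\le dn/2$ entries of $A$. Hence some processor $p$ holds no output and
at least $d/2$ entries of $A$. Choose $\lceil d/2\rceil$ of these entries, and let
$k_1,\dots,k_s$ be the distinct columns in which they lie. Note that $s\le d$. Set
$b_{k_j,j}=1$ for $j\in[s]$. Let the chosen entries range over the ring, and set
all remaining entries of $A$ and $B$ to $0$. Then $c_{ij}=a_{i,k_j}$ for
$j\in[s]$, so $C$ takes $n^{\Omega(d)}$ different values.

The other processors have fixed inputs, and they hold all the outputs. So $C$ is
determined by what $p$ sends. In one round $p$ has only $n^{O(1)}$ options,
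counting the receiver, the content and the option of staying silent. Therefore
$n^{O(R)}\ge n^{\Omega(d)}$, and we obtain the last theorem.

\begin{theorem}\label{thm:lowband}
Let $d\ge2$ and $n\ge n_0(d)$. Over a ring of size $n^{\Theta(1)}$, the
deterministic complexity of the $(d,n,d)$ product in the low-bandwidth model is
$\Omega(d+\log n)$ and $O(d\log^{4.6}d+\log n)$.
\end{theorem}

\end{document}
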